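# Optimal Approximation Rates for Distribution Free Learning with Strongly Mixing Observations

Claude

*Autonomous unpublished manuscript*

*Abstract—* **This paper determines the minimax rate of distribution free learning from a stationary α-mixing process, when the regressor lies in a class whose Kolmogorov widths in $C(X)$ are $O(n^{-r})$. For every $r>0$ and every exponential or stretched exponential mixing rate, a least squares estimate built from $m$ observations satisfies**

$$\mathrm E\|f_\rho-f_{\mathbf z}\|^2_{L^2(\rho_X)}\le C\,m^{-\frac{2r}{2r+1}}.$$

**This is the optimal rate for independent data, with no logarithm and no reduction of the sample size. For $r\ne1/2$, it is attainable over all such classes under a mixing rate $\alpha(k)$ if and only if $\sum_k\alpha(k)<\infty$ (when $r<1/2$) or $\sum_k(\alpha(k)/k)^{1/(2r+1)}<\infty$ (when $r>1/2$). For $r\neq 1/2$ and slower, regularly decaying mixing rates, the worst case minimax risk is found up to constant factors. The lower bounds hold already for finite state Markov chains.**

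## I. Introduction

Distribution free learning theory asks how well a functional relationship can be recovered from samples when nothing is assumed about the distribution of the inputs. The monograph [10] treats independent and identically distributed (IID) samples, and [5], [8] connect the subject to approximation theory by expressing rates through entropies and widths.

Kurdila and Xu [15] carried the width theorem of [8] over to exponentially strongly mixing Markov chains. Their rate is slower than the IID rate by a power of the sample size. This paper removes that loss, identifies how much dependence can be tolerated with no loss, and finds the optimal rate beyond that point.

### A. Learning Theory: The Least Squares Formulation

Let $X$ be a compact metric space and $Z=X\times[-1,1]$. We observe $\mathbf z=(z_1,\dots,z_m)$ from a strictly stationary process $z_i=(x_i,y_i)$, $i\in\mathbb Z$, with marginal law $\rho$. The law of $x_i$ is $\rho_X$. The regressor is $f_\rho(x)=\int y\,\rho(dy|x)$, and the noise is $\xi=y-f_\rho(x)$. We write

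$$\rho(h)=\int h\,d\rho,\qquad P_m(h)=\frac1m\sum_{i=1}^mh(z_i),\qquad\|g\|=\|g\|_{L^2(\rho_X)}.$$

Given a compact hypothesis set $\mathscr H\subset C(X)$, the estimate $f_{\mathbf z}$ is any measurable minimizer of $P_m((f-y)^2)$ over $\mathscr H$.

### B. The Approximation Theoretic Framework for IID Measurements

Call $\Theta\subset C(X)$ a *prior of order* $r>0$ if its members are bounded by 1 and there are subspaces $\mathscr L_n\subset C(X)$ with

$$\dim\mathscr L_n\le n,\qquad\sup_{f\in\Theta}\inf_{g\in\mathscr L_n}\|f-g\|_\infty\le n^{-r},\qquad n\ge1.\tag{1}$$

Other bounds on the outputs, the prior and the widths reduce to these by scaling. Let $B_R$ denote the ball of radius $R$ in $C(X)$.

**Theorem 1 (Theorem 4.1, [8]):** *Let the measurements be IID with $f_\rho\in\Theta$. If $\mathscr H=B_2\cap\mathscr L_n$ and $n\asymp(m/\ln m)^{1/(2r+1)}$, then $\mathrm E\|f_\rho-f_{\mathbf z}\|\le C(\ln m/m)^{r/(2r+1)}$.*

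### C. Rates for Dependent Measurement Processes

Let $\alpha_z(k)$ be the strong mixing coefficients of the process, defined in Section II. Exponential mixing means that, for some $\bar\alpha,\gamma,\beta>0$,

$$\alpha_z(k)\le\bar\alpha e^{-\gamma k^\beta}.\tag{2}$$

Under (2), the Bernstein inequality of [18] holds with an effective sample size $a\asymp m^{\beta/(\beta+1)}$.

**Theorem 2 (Theorem 3, [15]):** *Let the measurements form a Markov chain satisfying (2), with $f_\rho\in\Theta$ and $a\ge e$. Take $\mathscr H=B_2\cap\mathscr L_n$ with $n\asymp(a/\ln a)^{1/(2r+1)}$, and let $\eta_m=C(\ln a/a)^{r/(2r+1)}$. Then $\operatorname{Prob}\{\|f_\rho-f_{\mathbf z}\|\ge\eta\}\le Ce^{-ca\eta^2}$ for $\eta\ge\eta_m$, and $\mathrm E\|f_\rho-f_{\mathbf z}\|\le C\eta_m$.*

For $\beta\ge1$, the sharper inequality of [16] reduces such losses to powers of $\ln m$; see [11]. Sun and Lin [21] obtain almost optimal rates for kernel ridge regression under α-mixing, assuming a bounded kernel together with source and capacity conditions. Recent neural network bounds are optimal up to logarithms under strong mixing [13], and up to a factor $m^\varepsilon$ under exponential β-mixing [14].

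Most other sharp results require more than α-mixing. The bounds in [2] use β-mixing and blocking. The IID rates in [3] and [23] use martingale difference noise and conditions on the design, and those in [24] use β-mixing and a comparison of norms on the hypothesis class. Deb and Mukherjee [6] exhibit a trade-off between bracketing entropy and polynomial β- or ρ-mixing. The papers [6], [21] and [24] are the closest to this one. To our knowledge, neither the exact IID rate under (1) and (2) nor a necessary and sufficient mixing condition for it was known.

### D. Results in this Paper

A *mixing rate* is a nonincreasing sequence $\alpha(k)\to0$ with $\alpha(0)=1$. It is *regular* if it is positive and, for some $L\ge1$ and $\kappa>0$,

$$\alpha(l)\le L(k/l)^\kappa\alpha(k),\qquad l\ge k\ge1.\tag{3}$$

All polynomial and exponential rates are regular. Let $\mathcal P(\Theta,\alpha)$ be the set of stationary processes with $f_\rho\in\Theta$ and $\alpha_z(k)\le\alpha(k)$ for all $k\ge1$. The Markov property is not assumed. For $t>0$ define

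$$\Psi(t)=\min_{k\ge0}\{\alpha(k)+kt\},\qquad\Lambda(t)=\inf_{k\ge0}\Big\{\alpha(k)+\Big(t\sum_{0\le l<k}\alpha(l)\Big)^{1/2}\Big\}.$$

Put $\delta_j=2^{-jr}$ and $t_j=2^j/(m\delta_j^2)$. The two quantities that govern the risk are

$$R_m=\sum_{j\ge0}\delta_j^2\,\Psi(t_j),\qquad\widetilde R_m=\sum_{j\ge0}\delta_j\min\{\delta_j,\Lambda(2^j/m)\}.$$

Let $J_m$ be the largest $j$ with $t_j\le1$, and $\tilde J_m$ the largest $j$ with $\Lambda(2^j/m)\le\delta_j$. Since $\min\{1,\sqrt t\}\le\Lambda(t)\le1$, we have $0\le\tilde J_m\le J_m$.

Our hypothesis set constrains each scale separately. Let $V_j=\sum_{i=0}^j\mathscr L_{2^i}$, so that $\dim V_j<2^{j+1}$, and set

$$\mathscr H_J=\Big\{\sum_{j=0}^Jg_j:\ g_j\in V_j,\ \|g_j\|_\infty\le(1+2^r)\delta_j\Big\}.$$

This set is compact and convex.

**Theorem 3:** *Let $\Theta$ be a prior of order $r$, let $\alpha$ be regular, and let $f_{\mathbf z}$ be the least squares estimate over $\mathscr H_J$. The following bounds hold for all $m\ge1$ and all processes in $\mathcal P(\Theta,\alpha)$, with $C=C(r,L,\kappa)$.*

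*(i) If $r>1/2$, or if $r=1/2$ and $\kappa>1$, then $J=J_m$ gives $\mathrm E\|f_\rho-f_{\mathbf z}\|^2\le CR_m$.*

*(ii) For every $r>0$ and $0\le J\le J_m$,*

$$\mathrm E\|f_\rho-f_{\mathbf z}\|^2\le C\Big(\delta_J^2+\sum_{j\le J}\delta_j\Lambda(2^j/m)\Big).$$

*In particular, $J=\tilde J_m$ gives the bound $C\widetilde R_m$.*

**Theorem 4:** *For each $r>0$ there are a prior $\Theta_r\subset C[0,1]$ of order $r$ and a constant $c=c(r)>0$ such that, for every mixing rate $\alpha$ and every $m$,*

$$\inf_{\hat f}\ \sup_{\mathcal P(\Theta_r,\alpha)}\mathrm E\|f_\rho-\hat f\|^2\ge cR_m.$$

*The infimum is over all estimators. If $r<1/2$, the bound also holds with $\widetilde R_m$ in place of $R_m$. The supremum may be restricted to finite state Markov chains.*

Let $e_m(r,\alpha)$ be the supremum of this minimax risk over all priors of order $r$. For every regular rate, the two theorems give

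$$e_m\asymp R_m\quad(r>1/2),\qquad e_m\asymp\widetilde R_m\quad(r<1/2).$$

**Corollary 1:** *Under (2), for all $r,\beta>0$, least squares over $\mathscr H_{J_m}$ satisfies $\mathrm E\|f_\rho-f_{\mathbf z}\|^2\le Cm^{-2r/(2r+1)}$, with $C=C(r,\bar\alpha,\gamma,\beta)$.*

**Corollary 2:** *Let $r\ne1/2$ and let $\alpha$ be any mixing rate, regular or not. Then $e_m=O(m^{-2r/(2r+1)})$ if and only if*

$$\sum_{k\ge1}\alpha(k)<\infty\quad(r<1/2),\qquad\sum_{k\ge1}\Big(\frac{\alpha(k)}k\Big)^{\frac1{2r+1}}<\infty\quad(r>1/2).$$

*In that case least squares over $\mathscr H_{J_m}$, which does not depend on $\alpha$, attains the rate.*

**Corollary 3:** *Let $\alpha(k)\asymp(1+k)^{-b}$ with $b>0$, and put $s=b/(b+1)$. The order of $e_m$ is as follows.*

| Range | $e_m$ |
|---|---|
| $b>\max\{1,2r\}$ | $m^{-2r/(2r+1)}$ |
| $b=1,\ r<1/2$ | $(\ln m/m)^{2r/(2r+1)}$ |
| $b<1,\ r<s$ | $m^{-2rs/(r+s)}$ |
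| $r=\max\{s,b/2\},\ b\ne1$ | $m^{-s}\ln m$ |
| $r>\max\{s,b/2\}$ | $m^{-s}$ |

The table omits one point, $(b,r)=(1,1/2)$. There our bounds do not match, and we obtain only $cm^{-1/2}\ln m\le e_m\le Cm^{-1/2}(\ln m)^{3/2}$.

A simpler argument sharpens both conclusions of Theorem 2 for its own hypothesis sets.

**Theorem 5:** *Assume (2), and let $m\ge2$, $n\le m$ and $R\ge1$. Let $\mathscr H\subset B_R\cap\mathscr L_n$ be compact and at uniform distance $d$ from $f_\rho$. Then, with $C=C(R,\bar\alpha,\gamma,\beta)$ and for all $u\ge0$,*

$$\operatorname{Prob}\Big\{\|f_\rho-f_{\mathbf z}\|^2>C\Big(d^2+\frac{(n+u)(u+\ln m)^{1/\beta}}m\Big)\Big\}\le Ce^{-u}.$$

Taking $u=ca\eta^2$ recovers Theorem 2. Taking $n\asymp(m/(\ln m)^{1/\beta})^{1/(2r+1)}$ and integrating improves its rate to $((\ln m)^{1/\beta}/m)^{r/(2r+1)}$.

The main difficulty in Theorem 3 is to bound $\|g\|^2$ by $P_m(g^2)$ on an arbitrary subspace. Strong mixing provides no total variation coupling with independent blocks, and polynomial tails are too heavy for a union bound over a net. We instead delete a small fraction of the sample in the analysis (Lemma 3). We then show that a product of boundedly many projections, each onto the directions that one block of data misses, has norm at most $1/2$ (Proposition 1).

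## II. Measurement Process

For two σ-fields, $\alpha(\mathscr A,\mathscr B)$ is the supremum of $|\operatorname{Prob}(A\cap B)-\operatorname{Prob}(A)\operatorname{Prob}(B)|$ over $A\in\mathscr A$ and $B\in\mathscr B$. The mixing coefficients of the process are

$$\alpha_z(k)=\alpha\big(\sigma(z_i:i\le0),\ \sigma(z_i:i\ge k)\big).$$

Throughout, $\alpha_z\le\alpha$. Unless stated otherwise, $C$ and $c$ depend only on $r,L,\kappa$.

The functions $\Psi$ and $\Lambda$ are nondecreasing and at most 1. Also $\Psi(2t)\le2\Psi(t)$, and $\Psi(t)=1$ for $t\ge1$.

**Lemma 1:** *For every mixing rate:*

*(a) If $t\le1$, some $k\ge1$ satisfies $\alpha(k)+kt\le2\Psi(t)$.*

*(b) If $k<\Psi(t)/(2t)$, then $\alpha(k)\ge\Psi(t)/2$.*

*(c) For $0<\delta\le1$, $\delta\Psi(t/\delta^2)\le2\Lambda(t)$. Hence $R_m\le2\widetilde R_m$.*

*(d) $\Lambda(t)\le2^{-1/2}\Lambda(2t)+2\Psi(t)$.*

*If the rate is regular, then also:*

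*(e) $\Psi(\theta t)\le C\theta^{\kappa/(1+\kappa)}\Psi(t)$ for $\theta,t\in(0,1]$.*

*(f) $\alpha(\ell)\le C\big(\frac m\ell\Psi(1/m)\big)^{1+\kappa}$ for $1\le\ell\le m$.*

*Proof:* For (a), take the minimizer, or $k=1$ if the minimizer is 0. Part (b) follows from $\alpha(k)\ge\Psi(t)-kt$.

For (c), let $q=\Psi(t/\delta^2)/2$. By (b), $\alpha(l)\ge q$ for $l<q\delta^2/t$. So every $k$ satisfies either $\alpha(k)\ge q$ or $t\sum_{l<k}\alpha(l)\ge q^2\delta^2$.

For (d), let $k'$ attain $\Psi(t)$. For any $k$ we have $\sum_{l<k'}\alpha(l)\le\sum_{l<k}\alpha(l)+k'\alpha(k)$, and therefore

$$\Lambda(t)\le\Psi(t)+\Big(t\sum_{l<k}\alpha(l)\Big)^{1/2}+\sqrt{\Psi(t)\alpha(k)}.$$

Bound the last term by $\Psi(t)+2^{-1/2}\alpha(k)$ and take the infimum over $k$.

For (e), take $k$ from (a), test $\Psi(\theta t)$ at $\lceil k\theta^{-1/(1+\kappa)}\rceil$, and use (3). For (f), take $k$ from (a) with $t=1/m$. If $k\le\ell$, use (3). Otherwise $2m\Psi(1/m)/\ell\ge1$ and the claim is trivial. ■

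For random vectors in a Euclidean space, write $\operatorname{Cov}(U,V)=\mathrm E\langle U,V\rangle-\langle\mathrm EU,\mathrm EV\rangle$ and $\operatorname{Var}U=\operatorname{Cov}(U,U)$. Let $Q_U$ be the nonincreasing rearrangement of $|U|$ on $(0,1)$. The next lemma is known [7], [17], and we recall a short proof. Its constant does not depend on the dimension.

**Lemma 2:** *If $U,V$ are bounded and $\alpha(\sigma(U),\sigma(V))\le p\le1$, then*

$$|\operatorname{Cov}(U,V)|\le8\int_0^pQ_UQ_V\le8p\|U\|_\infty\|V\|_\infty.$$

*Proof:* Scalar functions of $U$ and $V$ that are bounded by 1 have covariance at most $4p$ [20]. Grothendieck's inequality [19] says that replacing scalars in $[-1,1]$ by vectors in a Hilbert unit ball, and products by inner products, at most doubles the supremum of a real bilinear form. After approximation by simple functions, this gives the bound $8p$ when $|U|,|V|\le1$.

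In general, write $U=\int_0^\infty U_s\,ds$ with $U_s=1_{\{|U|>s\}}U/|U|$, and likewise for $V$. Then

$$|\operatorname{Cov}(U_s,V_t)|\le8\min\{p,\operatorname{Prob}(|U|>s),\operatorname{Prob}(|V|>t)\}.$$

Integrate over $s$ and $t$. ■

The next lemma takes the place of coupling. Deleting a fraction $O(\alpha(k))$ of the sample removes the effect of all lags beyond $k$. Halving an interval around a gap is a classical device [12], [16]; here it is combined with a deletion at every scale.

**Lemma 3:** *Let $\alpha$ be regular. There are constants $C_0,C$ with the following property. Let $F$ be a bounded measurable map from $Z$ to a Euclidean space, let $k\ge1$, and put*

$$\sigma^2=\sum_{|l|<k}|\operatorname{Cov}(F(z_0),F(z_l))|,\qquad\mu=\sup\{|\rho(\psi F)|:0\le\psi\le1,\ \rho(1-\psi)\le C_0\alpha(k)\}.$$

*For every $\ell\ge1$ there are weights $\omega_i=\omega_i(z_1,\dots,z_\ell)\in[0,1]$ with $\mathrm E(1-\omega_i)\le C_0\alpha(k)$ and*

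$$\operatorname{Var}\Big(\frac1\ell\sum_{i=1}^\ell\omega_iF(z_i)\Big)\le C\Big(\frac{\sigma^2}\ell+\alpha(k)\mu^2\Big).$$

*Proof:* We may assume $\kappa\le1$. The weights are defined recursively in $\ell$. Let $v(\ell)$ be the variance of $\sum_{i\le\ell}\omega_iF(z_i)$.

**Step (1): Construction.** For $\ell\le16k$, all weights equal 1. Splitting into at most 16 intervals of length at most $k$ gives $v(\ell)\le16\ell\sigma^2$.

Now let $x=\ell/k>16$. Split the interval into consecutive parts of lengths $\ell_1,\ell_2,\ell_1$, where $\ell_1=\lfloor(\ell-k\sqrt x)/2\rfloor$. Then

$$k\sqrt x\le\ell_2\le2\ell/\sqrt x\le\ell/2.$$

On each part, use the weights already defined for its length. Put $\varepsilon=\alpha(k)x^{-\kappa/4}$. For each of the two outer parts, with weighted sum $Y$, reset all of its weights to zero if $|Y-\mathrm EY|^2>v(\ell_1)/\varepsilon$. This event has probability at most $\varepsilon$.

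A given index can be deleted only within a nested chain of intervals whose values of $x$ at least double from each to the next. Hence $\mathrm E(1-\omega_i)\le C_0\alpha(k)$ with $C_0=\sum_{i\ge0}2^{-i\kappa/4}$.

**Step (2): Variance.** Conditioning each weight on its own observation gives $\mathrm EY=\ell_1\rho(\psi F)$, with $\psi$ admissible in the definition of $\mu$. So $|\mathrm EY|\le\ell_1\mu$. Let $Y'$ be the sum after the reset, and let $H=v(\ell_1)+\varepsilon\ell_1^2\mu^2$. Then

$$\mathrm E|Y'-\mathrm EY|^2\le H,\qquad|Y'-\mathrm EY|^2\le H/\varepsilon.$$

By Lemma 2 and (3), the two outer sums have covariance at most $8\alpha(\ell_2)H/\varepsilon\le8Lx^{-\kappa/4}H$. Adding the middle part by Young's inequality,

$$v(\ell)\le2(1+x^{-1/4})(1+8Lx^{-\kappa/4})H+2x^{1/4}v(\ell_2).$$

Thus $w_i=\max\{v(\ell)/\ell:\ell\le2^{i+4}k\}$ satisfies

$$w_{i+1}\le(1+C2^{-i\kappa/4})\big(w_i+2^{i+5}k\alpha(k)\mu^2\big).$$

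The product of the first factors converges, so $w_i\le C(\sigma^2+2^ik\alpha(k)\mu^2)$. This proves the lemma. ■

## III. Proofs

We begin with two lower bounds for the empirical norm. The rate $\alpha$ is regular until the proof of Theorem 3 is complete. The function $|\phi|^2$ below is the one that governs the stability of least squares for IID data [4].

**Proposition 1:** *Let $0<\nu\le1$, and let $V$ be a space of bounded measurable functions on $X$ of dimension at most $n$. There is a nonrandom set $B\subset X$ with $\rho_X(B)\le Cn^\nu\Psi(n/m)$ such that, except with probability at most $n^{-2r}+C\Psi(1/m)^{1+\kappa}$,*

$$\|g\|^2\le C_*\big(P_m(g^2)+\|g1_B\|^2\big)\quad\text{for all }g\in V.\tag{4}$$

*The constants $C$ and $C_*$ depend only on $r,L,\kappa,\nu$.*

*Proof:* Put $h=\lceil2/\nu\rceil$, $N=2^h$, $N'=\lceil4r/\nu\rceil$ and $\eta=cn^{-\nu}$, where $c\le1/(4NN')$ is fixed in Step (2). Write $\Psi$ for $\Psi(n/m)$. If $\Psi>\eta$, take $B=X$.

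Otherwise the minimizer $k$ defining $\Psi$ satisfies $k\ge1$, $\alpha(k)\le\eta$ and $k\le cm$. Then $\ell=\lfloor m/(2NN')\rfloor$ satisfies $\ell\ge m/(4NN')\ge k$. Choose $NN'$ blocks of length $\ell$ in $\{1,\dots,m\}$, separated by gaps of length $\ell$.

Almost surely, all members of $V$ of norm zero vanish at the sample points. We may therefore write $g=\langle u,\phi\rangle$, where $\phi$ is a vector of at most $n$ orthonormal functions in $V$ and $|u|=\|g\|$.

**Step (1): One block.** Let $t=n\eta/\Psi$ and $F=\phi\phi^T1_{\{|\phi|^2\le t\}}$. For weights $\omega$ on a block, put

$$S_\omega=\frac1\ell\sum_i\omega_iF(x_i),\qquad U_\omega=S_\omega-\mathrm ES_\omega.$$

Fix a matrix $W\succeq0$ of trace 1, and apply Lemma 3 to $FW^{1/2}$ with the Hilbert–Schmidt norm. Since $\rho(F^2)\preceq tI$, we have $\sigma^2\le2kt$. Since $0\preceq\rho(\psi F)\preceq I$, we have $\mu\le1$. Moreover $kt/m\le\eta$. So some weights with $\mathrm E(1-\omega_i)\le C_0\alpha(k)$ give $\operatorname{tr}(W\,\mathrm EU_\omega^2)\le C\eta$.

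The weights obeying this constraint form a convex set. The trace is convex and $L^2$-continuous in $\omega$, and it is linear in $W$, which ranges over a compact convex set. Sion's minimax theorem therefore lets us exchange $\inf_\omega$ and $\max_W$. We obtain a single choice of weights with

$$\mathrm EU_\omega^2\preceq C_1\eta I,$$

where $C_1$ does not depend on $c$. Use this rule on every block.

By conditioning, $\mathrm ES_\omega=\rho(\psi\phi\phi^T)$ for a function $\psi:X\to[0,1]$ with

$$\rho(1-\psi)\le n/t+C_0\alpha(k)\le C\Psi/\eta.\tag{5}$$

For block $i$, let $T_i$ be the spectral projection of its matrix $U_i$ for $(-\infty,-1/2)$. Since $T_i\preceq4U_i^2$ and $I+U_i=S_i+\rho((1-\psi)\phi\phi^T)\succeq0$,

$$\mathrm ET_i\preceq4C_1\eta I,\qquad I-T_i\preceq2S_i+2\rho((1-\psi)\phi\phi^T).\tag{6}$$

**Step (2): Products of projections.** Put $d_p=n\eta^{p/2}$. Let $q_p$ be the probability that the product of $2^p$ consecutive $T_i$ has squared Hilbert–Schmidt norm greater than $d_p$. Then $q_0=0$.

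Write a product of length $2^{p+1}$ as $MM'$, where $M$ and $M'$ are its two halves. Its squared Hilbert–Schmidt norm is $\langle M^TM,M'M'^T\rangle$. Define

$$G=M^TM\,1_{\{\|M\|_{HS}^2\le d_p\}},\qquad G'=M'M'^T\,1_{\{\|M'\|_{HS}^2\le d_p\}}.$$

Both matrices lie between 0 and $I$ and have trace at most $d_p$. Their Hilbert–Schmidt norms are therefore at most $\sqrt{d_p}$. Also $G'\preceq T_i$, where $T_i$ is the first factor of $M'$. Lemma 2, (6) and $\alpha(\ell)\le\eta$ give

$$\mathrm E\langle G,G'\rangle\le\langle\mathrm EG,\mathrm EG'\rangle+8\eta d_p\le(4C_1+8)\eta d_p.$$

By Markov's inequality, $q_{p+1}\le2q_p+(4C_1+8)\sqrt\eta$. Fix $c$ so that also $N(4C_1+8)\sqrt c\le1$. Then $q_h\le n^{-\nu/2}$ and $d_h\le c\le1/4$.

Divide the blocks into $N'$ groups of $N$ consecutive blocks. Call a group good if its product has operator norm at most $1/2$. By the definition of mixing and Lemma 1(f), the probability that no group is good is at most

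$$q_h^{N'}+N'\alpha(\ell)\le n^{-2r}+C\Psi(1/m)^{1+\kappa}.$$

**Step (3): Conclusion.** For a good group $T_1,\dots,T_N$, telescoping gives

$$|u|/2\le|u-T_1\cdots T_Nu|\le\sum_i|(I-T_i)u|.$$

The Cauchy–Schwarz inequality and (6) yield

$$\|g\|^2\le8N\frac m\ell P_m(g^2)+8N^2\rho((1-\psi)g^2).$$

Let $B=\{1-\psi>1/(16N^2)\}$. The last term is at most $\|g\|^2/2+8N^2\|g1_B\|^2$, which proves (4). The bound on $\rho_X(B)$ follows from (5). ■

On the exceptional set $B$ we pass to a coarser space and repeat the argument.

**Proposition 2:** *Let $J\le J_m$. There is a random variable $\Delta\ge0$ with $\mathrm E\Delta\le C(\delta_J^2+R_m)$ such that, almost surely,*

$$\|g\|^2\le CP_m(g^2)+\Delta\quad\text{for all }g\in2\mathscr H_J.$$

*Proof:* Take $\nu=\min\{1,r\kappa/(1+\kappa)\}$ and $N_j=\lceil16C_*(j+1)^2\rceil$. We build nonrandom functions $1=\pi_J\ge\dots\ge\pi_{-1}\ge0$ on $X$.

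Given $\pi_j$, start from $A_1=X$. For $i=1,\dots,N_j$, apply Proposition 1 to the space $\sqrt{\pi_j}\,1_{A_i}V_j$ with $n=2^{j+1}$. Its exceptional set $B_i$ may be taken inside $A_i$. Put $A_{i+1}=A_i\setminus B_i$, so that the $B_i$ are disjoint. Then define

$$\chi_j=\frac{\pi_j}{N_j}\sum_{i\le N_j}1_{A_i},\qquad\pi_{j-1}=\pi_j-\chi_j.$$

The function $\pi_{j-1}$ vanishes outside $\bigcup_iB_i$. Since $2^j/m=\delta_j^2t_j$ and $t_j\le1$, Lemma 1(e) gives

$$\rho(\pi_{j-1})\le CN_j2^{j\nu}\Psi(2^j/m)\le C\Psi(t_j).\tag{7}$$

Let $\theta_j$ be the fraction of these $N_j$ applications in which (4) fails. Then $\mathrm E\theta_j\le\delta_j^2+C\Psi(1/m)^{1+\kappa}$. Averaging (4) over $i$ gives, for all $G\in V_j$,

$$\rho(\chi_jG^2)\le C_*P_m(\chi_jG^2)+\frac{C_*}{N_j}\rho(\pi_jG^2)+\theta_j\rho(\pi_j)\|G\|_\infty^2.$$

For $g=\sum_ig_i\in2\mathscr H_J$, take $G=g_0+\dots+g_j$. Then $\|G\|_\infty\le C$ and $\|g-G\|_\infty\le C\delta_j$, so

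$$\rho(\chi_jg^2)\le4C_*P_m(\chi_jg^2)+\frac{4C_*}{N_j}\|g\|^2+C\delta_j^2\big(\rho(\pi_j)+P_m(\pi_j)\big)+C\theta_j\rho(\pi_j).$$

Sum over $j$, using $\pi_{-1}+\sum_j\chi_j=1$ and $\sum_j4C_*/N_j\le1/2$. This proves the inequality, with

$$\mathrm E\Delta\le C\Big(\rho(\pi_{-1})+\sum_{j\le J}\delta_j^2\rho(\pi_j)+(J+1)\Psi(1/m)^{1+\kappa}\Big).$$

By (7), the first two terms are at most $C(\delta_J^2+R_m)$. Lemma 1(e) gives $\Psi(1/m)\le Cm^{-\kappa/(1+\kappa)}$, and $J\le\log_2m$. So the third term is at most $C\Psi(1/m)\le CR_m$. ■

*Proof:* [Proof of Theorem 3] The first step reduces the problem to a term that is linear in the noise. The second bounds such terms in general, and the last two apply that bound.

**Step (1): Reduction.** Choose $f_j\in\mathscr L_{2^j}$ with $\|f_\rho-f_j\|_\infty\le\delta_j$. Telescoping shows that $f_J\in\mathscr H_J$, so $g=f_{\mathbf z}-f_J\in2\mathscr H_J$. Minimality of $f_{\mathbf z}$ gives $P_m(g^2)\le2P_m((y-f_J)g)$, and hence

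$$P_m(g^2)\le4P_m(\xi g)+4\delta_J^2.\tag{8}$$

By Proposition 2,

$$\|g\|^2\le CP_m(\xi g)+C\delta_J^2+\Delta.\tag{9}$$

Since $\|f_\rho-f_{\mathbf z}\|\le\|g\|+\delta_J$, it suffices to bound $\mathrm E\|g\|^2$.

**Step (2): A noise bound.** Let $\Gamma$ be a Euclidean space and $\phi:X\to\Gamma$ a bounded measurable map. Suppose that $g_u=\langle u,\phi\rangle$ satisfies $\|g_u\|\le|u|$ for all $u$. Put

$$\mathcal K(p)=\int_0^pQ_\phi^2=\sup\{\rho(\psi|\phi|^2):0\le\psi\le1,\ \rho(\psi)\le p\}.$$

We claim that for each $k\ge1$ there are random variables $U,W\ge0$ such that, for all $u\in\Gamma$,

$$\begin{gathered}|P_m(\xi g_u)|\le U|u|+W\|g_u\|_\infty,\\ \mathrm EU^2\le\frac Cm\sum_{l<k}\mathcal K(\alpha(l))+C\alpha(k)^2,\qquad\mathrm EW\le C\alpha(k).\end{gathered}\tag{10}$$

Apply Lemma 3 to $F=\xi\phi$ with $\ell=m$. Lemma 2 gives $\sigma^2\le64\sum_{l<k}\mathcal K(\alpha(l))$. Because $\rho(F)=0$,

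$$|\langle u,\rho(\psi F)\rangle|=|\rho((1-\psi)\xi g_u)|\le2\sqrt{\rho(1-\psi)}\,|u|,$$

so $\mu^2\le4C_0\alpha(k)$. Let $S=m^{-1}\sum_i\omega_iF(z_i)$ and $D=m^{-1}\sum_i(1-\omega_i)$. The difference $P_m(F)-(S-\mathrm ES)$ is the centered version of $m^{-1}\sum_i(1-\omega_i)F(z_i)$. Hence (10) holds with $U=|S-\mathrm ES|$ and $W=2(D+\mathrm ED)$.

**Step (3): Part (ii).** By John's ellipsoid theorem, $V_j$ has a Euclidean norm $[\cdot]_j$ with

$$[v]_j\le\|v\|_\infty\le2^{(j+1)/2}[v]_j.$$

Take $\Gamma=V_j$ with $|v|^2=\|v\|^2+[v]_j^2$, and let $\phi(x)$ represent evaluation at $x$. Then $\mathcal K(p)\le2^{j+1}p$. Optimizing (10) over $k$, with the trivial bound for $k=0$, gives

$$\mathrm E\sup\{|P_m(\xi v)|:v\in V_j,\ \|v\|_\infty\le1\}\le C\Lambda(2^j/m).$$

Apply this to each component of $g$ in (9). The remaining term $R_m$ is absorbed, because

$$R_m\le2\widetilde R_m\le C\Big(\delta_J^2+\sum_{j\le J}\delta_j\Lambda(2^j/m)\Big).$$

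For $J=\tilde J_m$, the last expression is comparable to $\widetilde R_m$.

**Step (4): Part (i).** Let $J=J_m$. Fix $\lambda\in(1,2r)$ if $r>1/2$, and $\lambda\in(1,2\kappa/(1+\kappa))$ if $r=1/2$. For $0\le j\le J$, choose $k_j\ge1$ with $\alpha(k_j)+k_jt_j\le2\Psi(t_j)$, and set

$$\varepsilon_j=2\sum_{i\le j}2^{\lambda(j-i)}\Psi(t_i).$$

Then

$$\alpha(k_j)\le\varepsilon_j,\qquad\varepsilon_{j+1}\ge2^\lambda\varepsilon_j,\qquad\sum_{j\le J}\delta_j^2\varepsilon_j\le CR_m.$$

For $r>1/2$, the last bound follows by exchanging the sums. For $r=1/2$, Lemma 1(e) gives $\varepsilon_j\le C\Psi(t_j)$.

Let $\Gamma=V_0\times\dots\times V_J$, with

$$g_u=\sum_ju_j,\qquad|u|^2=\|g_u\|^2+\sum_j\varepsilon_j[u_j]_j^2,$$

and let $\phi(x)$ represent $u\mapsto g_u(x)$. Then $\mathcal K(1)\le\dim\Gamma\le2^{J+2}$.

Let $\Gamma_j=\{u:u_0=\dots=u_j=0\}$. By the Cauchy–Schwarz inequality, the projection of $\phi(x)$ onto $\Gamma_j$ has squared length at most $\sum_{i>j}2^{i+1}/\varepsilon_i\le C2^j/\varepsilon_j$. The projection onto $\Gamma_j^\perp$ has mean squared length at most $\dim\Gamma_j^\perp\le2^{j+2}$. Therefore $\mathcal K(p)\le C2^j$ whenever $p\le\varepsilon_j$.

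For $l<k_0$, let $j$ be the largest index with $l<k_j$. Either $j=J$ or $\alpha(l)\le\varepsilon_{j+1}$, and in both cases $\mathcal K(\alpha(l))\le C2^j$. Hence

$$\frac1m\sum_{l<k_0}\mathcal K(\alpha(l))\le C\sum_{j\le J}\frac{2^jk_j}m=C\sum_{j\le J}\delta_j^2k_jt_j\le CR_m.$$

So (10) with $k=k_0$ has $\mathrm EU^2+\mathrm EW\le CR_m$. Our function $g$ equals $g_u$ for some $u$ with $|u|^2\le\|g\|^2+CR_m$. Now (9) reads

$$\|g\|^2\le CU\big(\|g\|+\sqrt{R_m}\big)+CW+C\delta_J^2+\Delta,$$

which gives $\mathrm E\|g\|^2\le C(R_m+\delta_J^2)$. Finally $\delta_J^2\le4^rR_m$, because $\Psi(t_{J+1})=1$. ■

For the lower bound, let $\varphi_i$ be the hat function of height 1 on $[2^{-i},2^{1-i}]$, with peak at $w_i$. Define

$$\Theta_r=\Big\{\sum_{i\ge1}\theta_i\varphi_i:|\theta_i|\le i^{-r}\Big\}.$$

This is a prior of order $r$, with $\mathscr L_n$ spanned by the first $n$ hats. The indices $2^j\le i<2^{j+1}$ form *level* $j$.

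We use Assouad's method [22] on chains that hold an observation for a long time. Such chains are a standard source of extremal mixing examples [9].

**Lemma 4:** *Consider finitely many types $\tau$, each having a level, a length $\ell_\tau\in\{1,\dots,m\}$, a mass $q_\tau\ge0$ and a bias $h_\tau\in[0,1]$. Write $\sum^{(j)}$ for a sum over the types of level $j$, and put $p_j=\sum^{(j)}q_\tau$ and $s_j=\sum^{(j)}q_\tau h_\tau$. Suppose that, for some $D\ge1$ and all $k,j\ge0$,*

$$\sum_{\ell_\tau>k}q_\tau\le D\alpha(k),\qquad{\sum}^{(j)}\frac{q_\tau h_\tau^2}{\ell_\tau}\le\frac{2^j}m,\qquad s_j\le\delta_jp_j.\tag{11}$$

*Then the minimax risk over finite state Markov chains in $\mathcal P(\Theta_r,\alpha)$ is at least $c(r)D^{-1}\sum_{p_j>0}s_j^2/p_j$.*

*Proof:* **Step (1): The chain.** Fix signs $\sigma_i=\pm1$ and let $c_0=2^{-r-2}$. At each time $t\in\mathbb Z$, make an independent draw. With probability $\lambda_\tau=q_\tau/(2D\ell_\tau)$ a run of type $\tau$ starts, and with the remaining probability no run starts. Note that $\sum_\tau\lambda_\tau\ell_\tau\le1/2$.

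A run of type $\tau$ started at $t$ covers the times $t,\dots,t+\ell_\tau-1$. It carries an index $i$, uniform on its level, and a sign $\varsigma$ with conditional mean $c_0\sigma_ih_\tau$.

If no run covers $t$, set $z_t=(0,0)$. Otherwise display the covering run that ends last, breaking ties by the earliest start. If that run covers $v$ times from $t$ onward, set

$$z_t=\big(w_i,\ \varsigma v/(v+1)\big).$$

The state records $i$, $\varsigma$ and $v$, so $z_{t+1}$ is a function of $z_t$ and the next draw. The process is thus a stationary finite state Markov chain.

The probability that a run started at a time $\le0$ covers time $k$ is at most $\sum_{\ell_\tau>k}\lambda_\tau\ell_\tau\le\alpha(k)/2$. Outside this event, $(z_t)_{t\ge k}$ agrees with the process built from the draws at positive times alone, which is independent of the past. Hence $\alpha_z(k)\le\alpha(k)$.

**Step (2): The regressor.** A run that covers $t$ is the only one to do so with conditional probability at least $1/2$. So type $\tau$ is displayed with probability between $q_\tau/(4D)$ and $q_\tau/(2D)$. The choice of the displayed run does not involve indices or signs. Consequently $\rho_X$ does not depend on $\sigma$, and for $i$ in a level $j$ with $p_j>0$,

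$$\rho_X(\{w_i\})\ge\frac{2^{-j}p_j}{4D},\qquad f_\rho(w_i)=\sigma_i\zeta_j,\qquad\frac{c_0s_j}{4p_j}\le\zeta_j\le\frac{2c_0s_j}{p_j}.$$

By (11), $\zeta_j\le i^{-r}$. Thus $f_\rho$ has a version in $\Theta_r$.

**Step (3): Testing.** The sample is a function of fewer than $2m$ draws. The Kullback–Leibler divergence between signs with means $v$ and $-v$ is at most $4v^2$ for $|v|\le1/2$. So flipping one $\sigma_i$ in level $j$ gives two laws of the sample with divergence at most

$$2m\,2^{-j}\,{\sum}^{(j)}4c_0^2\lambda_\tau h_\tau^2\le4c_0^2\le1/4.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over uniform signs, every estimator therefore has mean squared error at least $\zeta_j^2/4$ at $w_i$. Multiply by $\rho_X(\{w_i\})$ and sum over $i$. ■

*Proof:* [Proof of Theorem 4] We apply Lemma 4 three times, after a preliminary selection of levels.

**Step (1): Selecting levels.** Given a nondecreasing sequence $u_j\ge1/m$, put $q_j=\Psi(u_j)/2$ and $\ell_j=\lceil q_j/u_j\rceil\le m$. For each dyadic interval $(2^{-i-1},2^{-i}]$, keep only the first $j$ for which $q_j$ lies in it. Finitely many levels are kept.

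By Lemma 1(b), $\ell_j>k$ implies $q_j\le\alpha(k)$. So the kept levels satisfy $\sum_{\ell_j>k}q_j\le3\alpha(k)$. Since $\delta_j$ decays geometrically, they carry a fraction $c(r)$ of every initial partial sum of $\sum\delta_j^2q_j$ and of $\sum\delta_jq_j$.

**Step (2): The bound $R_m$.** Take $u_j=t_j$. Give each kept level one type, with length $\ell_j$, mass $q_j$ and bias $\delta_j$. Then (11) holds with $D=3$, and the risk is at least $c\sum_j\delta_j^2q_j\ge cR_m$.

**Step (3): Long runs among unbiased observations.** Let $J=\tilde J_m$ and $u_j=2^j/m$. Give each kept level $j\le J$ two types. The first has length $\ell_j$, mass $q_j$ and bias 1. The second has length 1, mass $q_j/\delta_j$ and bias 0.

By Lemma 1(c), $q_j\le\Lambda(2^J/m)\le\delta_J$. So the types of the second kind have total mass at most $C(r)$, and (11) holds with $D=D(r)$. Since $s_j^2/p_j\ge\delta_jq_j/2$, the risk is at least $c\sum_{j\le J}\delta_j\Psi(2^j/m)$.

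**Step (4): The finest level.** Use only level $J+1$. Write $\delta=\delta_{J+1}$ and $t=2^{J+1}/m$, so that $\Lambda(t)>\delta$. Let $k$ be the smaller of $m$ and the first index at which $\alpha\le\delta/2$. Then $\Sigma=\sum_{l<k}\alpha(l)\ge k\delta/2$.

Take one type for each length $\ell=1,\dots,k$, with

$$q_\ell=\alpha(\ell-1)-\alpha(\ell)\ \ (\ell<k),\qquad q_k=\alpha(k-1),\qquad h_\ell=\frac{\delta\ell}{2\Sigma}\le1.$$

We have $\sum q_\ell=1$ and $\sum\ell q_\ell=\Sigma$. Hence $s_{J+1}=\delta/2$ and $\sum q_\ell h_\ell^2/\ell=\delta^2/(4\Sigma)$.

The last quantity is at most $t$. If $\alpha(k)\le\delta/2$, this follows from $\delta<\Lambda(t)\le\delta/2+\sqrt{t\Sigma}$. Otherwise $k=m$, and it follows from $\Sigma\ge m\delta/2$. So (11) holds with $D=1$, and the risk is at least $c\delta_J^2$.

**Step (5): The bound $\widetilde R_m$.** Let $S=\sum_{j\le J}\delta_j\Lambda(2^j/m)$. Lemma 1(d) gives

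$$S\le\delta_J^2+2^{r-1/2}S+2\sum_{j\le J}\delta_j\Psi(2^j/m).$$

For $r<1/2$, the middle term can be moved to the left. Since $\widetilde R_m\le S+C\delta_J^2$, Steps (3) and (4) complete the proof. ■

*Proof:* [Proof of Corollaries 1 and 3] Put $\vartheta=2r/(2r+1)$. A rate $\alpha(k)\asymp(1+k)^{-b}$ is regular with $\kappa=b$. For $t\le1$ it has $\Psi(t)\asymp t^s$. The function $\Lambda(t)$ has order $t^s$, $\sqrt{t\ln(e/t)}$ or $\sqrt t$, according as $b<1$, $b=1$ or $b>1$. Thus

$$R_m\asymp m^{-\vartheta}+m^{-s}\sum_{j\le J_m}2^{j(b-2r)/(b+1)}.$$

For $b<1$,

$$\widetilde R_m\asymp m^{-2rs/(r+s)}+m^{-s}\sum_{2^j\le m^{s/(r+s)}}2^{j(s-r)}.$$

For $b\ge1$ and $r<1/2$, $\widetilde R_m\asymp\delta_{\tilde J_m}^2$. This has order $(\ln m/m)^\vartheta$ if $b=1$ and $m^{-\vartheta}$ if $b>1$. Summing the geometric series and applying Theorems 3 and 4 gives the table. At $(b,r)=(1,1/2)$ we have $R_m\asymp m^{-1/2}\ln m$ and $\widetilde R_m\asymp m^{-1/2}(\ln m)^{3/2}$.

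Under (2), $\alpha_z(k)\le\min\{1,C(1+k)^{-b}\}$ with $b=2r+2$. For $r\ge1/2$, Corollary 1 follows from Theorem 3(i). For $r<1/2$, it follows from Theorem 3(ii) with $J=J_m$ and $\Lambda(t)\le C\sqrt t$. ■

*Proof:* [Proof of Corollary 2] **Step (1): $r>1/2$.** We have

$$m^\vartheta R_m=\sum_jt_j^{-\vartheta}\Psi(t_j)\asymp\int_{1/m}^\infty t^{-\vartheta-1}\Psi(t)\,dt.$$

Within a factor 2, $\Psi(t)$ equals $\min_k\max\{\alpha(k),kt\}$, which exceeds $u$ exactly when $\alpha(\lfloor u/t\rfloor)>u$. Fubini's theorem and the substitution $v=u/t$ give

$$\int_0^\infty t^{-\vartheta-1}\Psi(t)\,dt\asymp\int_0^\infty\Big(\frac{\alpha(\lfloor v\rfloor)}v\Big)^{1-\vartheta}dv.$$

Since $1-\vartheta=1/(2r+1)$, the sequence $m^\vartheta R_m$ is bounded exactly when the stated series converges.

**Step (2): $r<1/2$.** If $\sum\alpha(k)<\infty$, then $\Lambda(t)\le C\sqrt t$, and the bound in Theorem 3(ii) with $J=J_m$ is $O(m^{-\vartheta})$.

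Suppose instead that the series diverges. For each $K$,

$$\Lambda(t)\ge\min\Big\{\alpha(K),\Big(t\sum_{l\le K}\alpha(l)\Big)^{1/2}\Big\},$$

so $\Lambda(t)/\sqrt t\to\infty$ as $t\to0$. For fixed $i$ and large $m$, the term $j=J_m-i$ of $\widetilde R_m$ therefore equals $\delta_j^2\ge4^{ir}m^{-\vartheta}$. Hence $m^\vartheta\widetilde R_m\to\infty$.

**Step (3): Removing regularity.** Theorem 4 does not require regularity, so necessity is proved. For sufficiency, it is enough to find a regular majorant of $\alpha$ that satisfies the same condition.

By condensation, the condition reads $\sum_i(2^{wi}\alpha(2^i))^p<\infty$, where $(w,p)$ is $(1,1)$ or $(2r,1-\vartheta)$. For $k\ge1$ put

$$\hat\alpha(k)=k^{-w-1}+\sup_{l\ge k}(l/k)^{1/2}\alpha(l).$$

Then $k^{1/2}\hat\alpha(k)$ is nonincreasing, and

$$(2^{wi}\hat\alpha(2^i))^p\le2^{-ip}+C\sum_{j\ge i}2^{-(j-i)(w-1/2)p}(2^{wj}\alpha(2^j))^p.$$

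The right side is summable in $i$. So $\min\{1,\hat\alpha\}$ is the required majorant. ■

*Proof:* [Proof of Theorem 5] We use the standard decomposition into interlaced martingales, as in [1]. Let

$$k=\lceil((u+3\ln m)/\gamma)^{1/\beta}\rceil,\qquad\bar P(h)=\frac1m\sum_{i=1}^m\mathrm E[h(z_i)\mid z_j,\ j\le i-k].$$

**Step (1): Conditional means.** The functions $gg'$ and $\xi g$, for $g,g'\in\mathscr L_n$, span a space of dimension at most $2n^2$. Take an Auerbach basis for its supremum norm, that is, a basis whose elements and coordinate functionals all have norm 1. The scalar covariance inequality gives $\mathrm E|\bar P(h)-\rho(h)|\le4\alpha_z(k)$ for each basis element. Except with probability $8m^3\alpha_z(k)\le8\bar\alpha e^{-u}$, we therefore have

$$|\bar P(h)-\rho(h)|\le\|h\|_\infty/m$$

on the whole span.

**Step (2): A localized net.** Put $\varepsilon=C'(d^2+k(n+u)/m)$ and

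$$K=\{g\in\mathscr L_n:\|g\|_\infty\le2R,\ \|g\|^2\le\varepsilon\}.$$

This set is the unit ball of a norm, and it has a $1/8$-net in that norm with at most $17^n$ points. For $g\in K$ and $h\in\{g^2,\xi g\}$, we have $|h|\le4R^2$ and $h^2\le4R^2g^2$.

Let $\lambda=1/(160R^2)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields an exponential supermartingale along each residue class modulo $k$. Hölder's inequality across the classes then gives

$$\mathrm E\exp\Big(\frac mk\big[\pm\lambda(P_m(h)-\bar P(h))-\lambda^2\bar P(h^2)\big]\Big)\le1.$$

Take a union bound over the net and use Step (1). Except with further probability $4e^{-u}$, every net point satisfies

$$|P_m(h)-\rho(h)|\le\varepsilon/40+Ck(n+u)/m\le\varepsilon/20,$$

provided $C'$ is large. The supremum over $K$ of the absolute value of a linear or quadratic form is at most twice its maximum on the net. So the bound $\varepsilon/10$ holds throughout $K$.

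**Step (3): Conclusion.** Choose $f^*\in\mathscr H$ with $\|f^*-f_\rho\|_\infty=d$. Suppose that $\|f_{\mathbf z}-f^*\|^2>\varepsilon$, and shrink $f_{\mathbf z}-f^*$ to a function $g\in K$ with $\|g\|^2=\varepsilon$. By convexity, the empirical risk of $f^*+g$ is at most that of $f^*$. The derivation of (8) then gives

$$0.9\,\varepsilon\le P_m(g^2)\le4P_m(\xi g)+4d^2\le0.4\,\varepsilon+4d^2.$$

This is impossible when $C'>8$. Hence $\|f_\rho-f_{\mathbf z}\|^2\le2\varepsilon+2d^2$ outside an event of probability $(4+8\bar\alpha)e^{-u}$. ■
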